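# A Square-Root Curse of Dimensionality for Nonparametric, Contextual Assortment Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An organization adopting a set of decision tools needs the utility of that set averaged over the contexts in which it will be used. We determine the minimax rate for this quantity in the contextual multinomial logit (MNL) model. There are $n$ items, preferences are $s$-smooth on $[0,1]^d$, and the no-selection probability is bounded below. From $N$ choices among uniformly random assortments, with known context density and $n\le N^{1-\gamma}$ for a fixed $\gamma>0$, the rate is

$$\max_{k\ge1}\ \min\left\{\sqrt{n^{k-1}/N},\ \ N^{-\frac{sk^2}{(k-1)d+2sk}}\right\}.$$

No logging policy fixed in advance improves on it. For $d>4s$ and moderate $n$, it is polynomially faster than the classical rate $N^{-4s/(4s+d)}$ for smooth functionals. As a consequence, finding an assortment within $1/n$ of optimal takes $n^{\sqrt{d/s}+O(1)}$ observations, even when the density is unknown. Earlier guarantees are exponential in $n$ or have an exponent linear in $d/s$. We also give finite-sample confidence sets for the optimal assortment and a rate-optimal test of whether a new class of items should be adopted.

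**Keywords:** optimal assortment, off-policy evaluation, minimax rate, higher-order debiasing, nonparametric statistics

## 1 INTRODUCTION

Hospitals now choose among many decision aids, and the appeal of each one varies with the clinical situation. The recent paper *Nonparametric, Contextual Preference Estimation and Assortment Optimization* (henceforth NCPE) asks whether usage data can show that a new class of aids belongs in the toolbox. It models selections from randomly offered assortments by an MNL model whose preferences are smooth functions of context, and it estimates those preferences at every context. Accuracy $\varepsilon$ at every context requires on the order of $\varepsilon^{-2-d/s}$ observations. This is prohibitive when the context is a patient record or a prompt.

An adoption decision, however, is made for a whole population of contexts. What matters for it is the average utility of a toolbox, or of a rule assigning toolboxes to contexts.

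There are two familiar ways to estimate this average. Importance weighting ignores the choice model and escapes the dimension $d$, but it waits for one particular assortment out of $2^n$ to be offered. Model-based methods use every observation, but their sample size has an exponent linear in $d$. We show that neither cost is intrinsic, and we determine the true one.

| Approach | Observations for accuracy $\varepsilon$ | $s=2,\ d=200,\ \varepsilon=1/n$ |
|---|---|---|
| Importance weighting | $2^n\varepsilon^{-2}$ | $2^nn^2$ |
| Plug-in preferences | $\varepsilon^{-2-d/s}$ | $n^{102}$ |
| First-order debiasing | $\varepsilon^{-1-d/(2s)}$ | $n^{51}$ |
| Classical smooth-functional rate | $\varepsilon^{-1-d/(4s)}$ | $n^{26}$ |
| **Minimax (Theorem 3.4)** | $\max_k\min\{n^{k-1}\varepsilon^{-2},\ \varepsilon^{-2/k-(k-1)d/(sk^2)}\}$ | $n^{10}$ |

The table assumes $d>4s$ and omits constants. The three middle rows also omit any factors of $n$.

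### 1.1 RECENT LITERATURE

Our model and design follow NCPE, which extends the inferential framework of Shen et al. (2023) to contextual preferences. Offline guarantees for parametric MNL models appear in Dong et al. (2023), Han et al. (2025) and Zhang et al. (2026). We use the rank-breaking identity on which Han et al. build.

Farrell et al. (2020) develop first-order debiasing for parametric models with nonparametric coefficients, and Zhan et al. (2024) debias a choice model in this way. Their inference needs nuisance error $o(N^{-1/4})$. At lower smoothness, $N^{-4s/(4s+d)}$ is the minimax rate for many integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2008, 2009). Robins and Ritov (1997) show that known propensities remove the need for smoothness. Our problem lies between these settings, because the propensities are known but exponentially small.

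Several of our tools have precedents:

- Scores orthogonal to a nuisance at higher order appear in Waterman and Lindsay (1996), Mackey et al. (2018) and Bonhomme et al. (2024).
- Low-degree importance weights appear in Swaminathan et al. (2017), Cortez-Rodriguez et al. (2023) and Loomba and Eckles (2026). They are exact for low-degree rewards, which MNL rewards are not.
- Multiresolution truncation of polynomial functionals comes from Kerkyacharian and Picard (1996) and Robins et al. (2008). Split-sample Taylor expansions in Banach spaces are studied by Koltchinskii and Li (2023).
- Moment-matching priors are used by Lepski et al. (1999). For $d=1$ and even $k$, the second term in our minimum is the $k$th power of their rate for the $L_k$ norm.

To our knowledge, the combined rate and the square-root law are new.

### 1.2 CONTRIBUTIONS

**Debiasing and the minimax rate.** We give a closed-form statistic of one observation whose bias has order $k+1$ in the preference error and whose variance is $O(n^{k-1})$. It uses the random composition of the offered assortment in place of further observations at nearby contexts. We remove the first $k$ orders of error with this statistic and the remaining orders with nearby observations. A matching lower bound shows that this division is optimal, with no logarithmic gap.

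**Inference on the optimal assortment.** We construct simultaneous intervals and tests for any finite family of assortments or contextual rules. The test for adopting a class of items has the optimal detection threshold. We also determine the sample complexity of optimizing over all $2^n$ assortments, up to a fixed power of $n$ and a logarithm.

### 1.3 ORGANIZATION

Section 2 states the model and assumptions. Section 3 gives the debiased statistic and the minimax rate. Section 4 treats inference and optimization. All proofs are in the Supplementary Materials.

## 2 PRELIMINARIES

### 2.1 DECISION MODEL

The items are $[n]$, and $0$ denotes no selection. At context $x\in\Omega=[0,1]^d$, item $i$ has preference value $u_i(x)\ge0$, and we normalize $u_0=1$. For any vector $c$ and $S\subseteq[n]$, write $\bar c(S)=1+\sum_{i\in S}c_i$.

We observe $N$ independent copies of $(X,S,Y)$, consisting of a context, an offered assortment and a selection. With $u=u(X)$,

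$$\mathbb P(Y=i\mid X,S)=u_i/\bar u(S),\qquad i\in S\cup\{0\}.$$

### 2.2 UTILITY AND OPTIMAL ASSORTMENT

The utilities $r_i(x)\in[0,1]$ are known measurable functions, and $r_0=0$. A *policy* is a measurable map $T$ from contexts to assortments. We identify an assortment with the corresponding constant policy. The value of $T$ is

$$V(T)=\int_\Omega R_{u(x)}(x)f(x)\,dx,\qquad R_c(x)=\frac{\sum_{i\in T(x)}r_i(x)c_i}{\bar c(T(x))},$$

where $f$ is the density of $X$. A policy is optimal in a family $\mathcal F$ if it maximizes $V$ over $\mathcal F$. The family may encode capacity limits or other constraints.

### 2.3 INFERENCE ON OPTIMAL ASSORTMENT

Given $\mathcal F_0\subseteq\mathcal F$, we test

$$H_0:\ \text{some optimal policy lies in }\mathcal F_0 .$$

For example, a clinic with toolbox $H$ that is considering a new class $G$ takes $\mathcal F=\{H,H\cup G\}$ and $\mathcal F_0=\{H\}$. To ask whether the best toolbox needs any item of $G$, it takes $\mathcal F=2^{[n]}$ and lets $\mathcal F_0$ contain the assortments disjoint from $G$.

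### 2.4 ASSUMPTIONS

Fix $s>0$ and $M\ge2$, and put $\beta=s/d$.

**Assumption 1** (Design). The assortment $S$ is uniform on $2^{[n]}$ and independent of $X$.

**Assumption 2** (Context Space). The density satisfies $1/M\le f\le M$.

**Assumption 3** (Preference Values). Let $\bar s=\lceil s\rceil-1$. For $|\nu|\le\bar s$ we have $\|\partial^\nu u(x)\|_1\le M$. For $|\nu|=\bar s$ we have $\|\partial^\nu u(x)-\partial^\nu u(x')\|_1\le M\|x-x'\|^{s-\bar s}$.

In particular, $u(x)$ lies in $\mathcal C=\{c\in[0,\infty)^n:\|c\|_1\le M\}$, so the no-selection probability is at least $1/(1+M)$. This replaces the bounded condition number of NCPE, and we place no restriction on ratios between items. Given this bound, two bounded derivatives of each $\log u_i$, as in NCPE, imply Assumption 3 with $s=2$ and a larger $M$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $s,d,M$ and, where they appear, $k$ and $\gamma$. They never depend on $n,N,T$ or $r$.

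## 3 ESTIMATION

### 3.1 PREFERENCE PARAMETER ESTIMATION

We begin with a standard pilot estimate. Let $\delta_N=\{(n+\log N)/N\}^{s/(2s+d)}$.

**Lemma 3.1.** There is a $\mathcal C$-valued estimator $\widehat u$, not using $f$, such that $\sup_x\|\widehat u(x)-u(x)\|_1\lesssim\delta_N$ with probability $1-O(1/N)$.

### 3.2 DEBIASING

Fix a context and suppress it from the notation. Let $\sigma_j=1$ if $S$ and $T$ agree on item $j$, and $\sigma_j=-1$ otherwise. Let $e_a$ be the elementary symmetric polynomial of degree $a$, with $e_0=1$ and $e_a=0$ for $a<0$. For $k\ge1$, set

$$K(S)=e_{k-1}(\sigma)+e_{k-3}(\sigma)+e_{k-5}(\sigma)+\cdots .$$

For a working preference vector $c$, define

$$\phi_k(S,Y;c)=R_c+2K(S)\left(\frac{\bar c(S)}{\bar c(T)}\right)^{k}\sum_{i\in S\cap T}(r_i-R_c)\big(\mathbb 1\{Y=i\}-c_i\mathbb 1\{Y=0\}\big).\tag{3.1}$$

At $k=1$ this is a first-order correction. At $k=n$ it is the augmented importance-weighted statistic $R_c+2^n\mathbb 1\{S=T\}(r_Y-R_c)$.

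**Lemma 3.2** (Debiasing). For $u,c\in\mathcal C$,

$$|\mathbb E_u\phi_k(S,Y;c)-R_u|\lesssim\|u-c\|_1^{k+1},\qquad \mathbb E_u\phi_k(S,Y;c)^2\lesssim n^{k-1}.$$

**Corollary 3.3.** Compute $\widehat u$ from half the data. Average $\phi_k(S,Y;\widehat u(X))$ over the other half, and clip the result to $[0,1]$. This estimator does not use $f$, and its root mean squared error for $V(T)$ is $O\big(\sqrt{n^{k-1}/N}+\delta_N^{k+1}\big)$.

See Section A for the proofs.

### 3.3 THE MINIMAX RATE

Define

$$v_k=\sqrt{n^{k-1}/N},\qquad w_k=N^{-\frac{sk^2}{(k-1)d+2sk}},\qquad \psi(N,n)=\max_{k\ge1}\min\{v_k,w_k\}.$$

The $k$th-order term of the preference error can be estimated to accuracy $v_k$ through assortment variation. It can be estimated to accuracy $w_k$ through $k$ observations at nearby contexts. Our main theorem says that the better of these two methods, at the hardest order, gives the minimax rate.

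**Theorem 3.4.** Fix $\gamma\in(0,1)$ and suppose $4\le n\le N^{1-\gamma}$. Under Assumptions 1–3,

$$\sup_{T,r,f}\ \inf_{\widehat V}\ \sup_u\ \Big(\mathbb E\big[\widehat V-V(T)\big]^2\Big)^{1/2}\asymp\psi(N,n).$$

The lower bound holds for all $n\ge4$. It remains true when Assumption 1 is replaced by any fixed logging policy $\pi(S\mid x)$.

The upper bound is proved in Section B and the lower bound in Section C.

**Remark 3.5.** We have $w_1=N^{-1/2}$ and $w_2=N^{-4s/(4s+d)}$. For $k\ge2$, the sequence $w_k$ decreases, and $w_k>N^{-1/2}$ exactly when $k<d/(2s)$. Hence $\psi=N^{-1/2}$ if $d\le4s$. If $d>4s$, there are three regimes.

- For $n\ge N^{(d-4s)/(d+4s)}$, the rate is the classical $w_2$.
- As $n$ decreases, the rate passes through $v_2,w_3,v_3,w_4,\dots$
- For $n=N^{o(1)}$, the rate is $\sqrt{n^{\lceil d/(2s)\rceil-2}/N}$.

## 4 INFERENCE

### 4.1 SETUP AND MOTIVATION

At a single context, an optimal assortment can be found by ordering items by utility (Talluri and van Ryzin, 2004). Averaging over contexts destroys this structure, so we compare values directly.

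Suppose $f$ is known. Let $\mathcal F$ be finite, let $\alpha\in(0,1)$, and put $B=\lceil8\log(|\mathcal F|/\alpha)\rceil$. Split the data into $B$ batches of size $N_B=\lfloor N/B\rfloor$. Let $\widetilde V(T)$ be the median over batches of the estimator from Theorem 3.4. With $C_0$ the constant in its upper bound, define

$$h=2C_0\,\psi(N_B,n),\qquad\widehat{\mathcal O}=\Big\{T\in\mathcal F:\widetilde V(T)\ge\max_{T'\in\mathcal F}\widetilde V(T')-2h\Big\}.$$

### 4.2 INFERENTIAL THEORY

**Theorem 4.1.** Suppose $4\le n\le N_B^{1-\gamma}$. With probability at least $1-\alpha$, we have $|\widetilde V(T)-V(T)|\le h$ for all $T\in\mathcal F$. On this event, $\widehat{\mathcal O}$ contains every optimal policy, and each of its members is within $4h$ of optimal.

For the adoption question, $|\mathcal F|=2$, so gains of order $\psi(N,n)$ are detected. The next result shows that smaller gains cannot be.

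**Theorem 4.2.** There are $c_1,N_0>0$ with the following property. Let $n\ge4$ and $N\ge N_0$, let $f$ be uniform, and let $\pi(S\mid x)$ be any logging policy. Then there are context-free utilities and disjoint sets $H,G\subset[n]$ such that:

1. Every test of $V(H\cup G)\le V(H)-c_1\psi$ against $V(H\cup G)\ge V(H)+c_1\psi$ has worst-case error probabilities summing to at least $4/5$.
2. For every data-driven assortment $\widehat S$, some $u$ satisfying Assumption 3 gives $\max_{S\subseteq[n]}V(S)-V(\widehat S)\ge c_1\psi$ with probability at least $2/5$.

Let $N^*(n,\varepsilon)$ be the least sample size at which some procedure, not given $f$, returns an $\varepsilon$-optimal member of $2^{[n]}$ with probability $2/3$ in every instance.

**Corollary 4.3** (Square-Root Law). Let $\ell=\log(1/\varepsilon)$ and

$$\Lambda=\ell+\sqrt{\ell^2+(2+d/s)\,\ell\log n}.$$

For $n\ge4$ and all $\varepsilon$ below a constant,

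$$n^{-4}e^{\Lambda}\ \lesssim\ N^*(n,\varepsilon)\ \lesssim\ (n+\Lambda)\,e^{\Lambda}.$$

In particular, $N^*(n,1/n)=n^{\sqrt{d/s}+O(1)}$ as $n\to\infty$, where this $O(1)$ is bounded by an absolute constant.

See Sections C and D for the proofs.

### 4.3 TESTING PROCEDURE

---
**Algorithm 1** Confidence Set and Test

**Require:** data, utilities $r$, density $f$, families $\mathcal F_0\subseteq\mathcal F$, level $\alpha$, constants $s,M,\gamma$

1. Split the data into $B$ batches.
2. In each batch, compute the estimator of Section B.2 for every $T\in\mathcal F$.
3. Take medians across batches and form $\widehat{\mathcal O}$.

**Output:** Reject $H_0$ if $\widehat{\mathcal O}\cap\mathcal F_0=\emptyset$.

---

By Theorem 4.1, the Type I error is at most $\alpha$. The power is at least $1-\alpha$ whenever every member of $\mathcal F_0$ is more than $4h$ from optimal.

## 5 CONCLUSION

Random assortments contain enough information to reduce the exponent in the curse of dimensionality from order $d/s$ to order $\sqrt{d/s}$ when accuracy is polynomial in $1/n$. The exact rate for evaluating or comparing assortments is $\psi(N,n)$.

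The exact rate uses a known context density. Without it, our upper and lower bounds differ by a fixed power of $n$ and a logarithm. With it, optimization over all assortments still leaves a factor of $n$ between the sample sizes in Theorems 4.1 and 4.2. Our constants depend on $d$ and have not been optimized, and we do not address the computational cost of maximizing over $\mathcal F$. Adaptation to unknown smoothness and vanishing no-selection probabilities also remain open.

# Supplementary Materials

For upper bounds we may assume that $N$ exceeds a constant, since all estimates of $V$ are clipped to $[0,1]$.

## A PROOFS FOR DEBIASING

### A.1 PROOF OF LEMMA 3.2

Let $\mathcal C^+$ be the set of complex vectors at $\ell_1$ distance less than $1/2$ from $\mathcal C$. For later use, we prove the bounds on $\mathcal C^+$. Note that $|1+\sum_jz_jc_j|\ge1/2$ for $c\in\mathcal C^+$ and $z\in[0,1]^n$.

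**Second moment.** The signs $\sigma_j$ are independent and uniform, so the products $\sigma_A=\prod_{j\in A}\sigma_j$ are orthonormal. Together with (3.1), this gives

$$\sup_{c\in\mathcal C^+}|\phi_k(S,Y;c)|\lesssim1+|K(S)|,\qquad\mathbb EK(S)^2\le\sum_{a<k}\binom na\le kn^{k-1}.\tag{A.1}$$

**Reproducing property.** Let $i\in S\cap T$. Then $\sigma_i=1$, so $e_a(\sigma)=e_a(\sigma_{-i})+e_{a-1}(\sigma_{-i})$ and

$$K(S)=\sum_{A\subseteq[n]\setminus\{i\},\ |A|<k}\sigma_A .$$

For $i\in T$, define $\mathcal E_ig=\mathbb E[K(S)g(S)\mid i\in S]$. This is the Fourier expansion of $g$ on the subcube $\{S\ni i\}$, truncated below degree $k$ and evaluated at $S=T$. Thus $\mathcal E_ig=g(T)$ whenever $g$ is a polynomial of degree less than $k$ in the indicator vector of $S$.

**Bias identity.** The definition of $R_c$ gives $\sum_{i\in T}(r_i-R_c)c_i=R_c$. Therefore

$$R_u-R_c=\sum_{i\in T}(r_i-R_c)(u_i-c_i)/\bar u(T).$$

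For $i\in S$, the conditional mean of $\mathbb 1\{Y=i\}-c_i\mathbb 1\{Y=0\}$ given $S$ is $(u_i-c_i)/\bar u(S)$. Hence

$$\mathbb E_u\phi_k-R_c=\bar c(T)^{-k}\sum_{i\in T}(r_i-R_c)(u_i-c_i)\,\mathcal E_i[\bar c^{\,k}/\bar u].$$

Put $g=(\bar c-\bar u)^k/\bar u$. By the binomial theorem, $\bar c^{\,k}/\bar u-g$ is a polynomial of degree $k-1$ in $(\bar c,\bar u)$. It is therefore reproduced by $\mathcal E_i$. Subtracting the last two displays yields

$$R_u-\mathbb E_u\phi_k=\mathcal B(u,c):=\bar c(T)^{-k}\sum_{i\in T}(r_i-R_c)(u_i-c_i)\,\{g(T)-\mathcal E_ig\}.\tag{A.2}$$

The right side defines a holomorphic function on $\mathcal C^+\times\mathcal C^+$.

**Bias bound.** Let $\Delta=\|u-c\|_1>0$. Extend $g$ to $[0,1]^n$ by

$$g(z)=\Big(\sum_jz_j(c_j-u_j)\Big)^k\Big/\Big(1+\sum_jz_ju_j\Big).$$

For $|A|<k$, the product rule gives

$$\sup_z|\partial_Ag(z)|\lesssim\Delta^k\prod_{j\in A}\big(|u_j|+|c_j-u_j|/\Delta\big).$$

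The Fourier coefficient at $A$ is $\pm2^{-|A|}$ times an average of mixed differences, so it obeys the same bound. The products sum to at most $(\|u\|_1+1)^a$ over sets of size $a$. Thus $|\mathcal E_ig|+|g(T)|\lesssim\Delta^k$, and

$$|\mathcal B(u,c)|\lesssim\|u-c\|_1^{k+1}\qquad\text{on }\mathcal C^+\times\mathcal C^+.\tag{A.3}$$

This completes the proof. ∎

### A.2 AN OBSERVABLE PARAMETERIZATION

Let $\mathbb B=\mathbb C^n\times\mathbb C^n$ have norm $\|(y,z)\|=\|y\|_1+\|z\|_\infty$. Encode an observation as

$$Z=\big((\mathbb 1\{Y=i\})_{i\in[n]},\ (\mathbb 1\{Y=0,\,i\in S\})_{i\in[n]}\big),\qquad\|Z\|\le1.$$

Then $p(x):=\mathbb E[Z\mid X=x]=\mathsf P(u(x))$, where $\mathsf P(u)=(y,z)$ is given by

$$z_i=\mathbb E\big[\mathbb 1\{i\in S\}/\bar u(S)\big],\qquad y_i=u_iz_i.$$

The map $\mathsf P$ is holomorphic and bounded on $\mathcal C^+$, uniformly in $n$. Cauchy's estimates bound its derivatives of each order on $\mathcal C$. By the chain rule, $p$ is an $s$-Hölder map into $\mathbb B$ with bounded norm. In particular, on any cube of volume $1/J$, it is within $O(J^{-\beta})$ of a polynomial of degree $\bar s$.

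On $\mathsf P(\mathcal C)$ we have $z_i\ge1/(2+2M)$. Define $\mathsf U(y,z)=(y_i/z_i)_{i\in[n]}$, so that $\mathsf U\circ\mathsf P$ is the identity on $\mathcal C$. There is $\varrho=\varrho(M)>0$ such that, on the $2\varrho$-neighborhood of $\mathsf P(\mathcal C)$, the map $\mathsf U$ is holomorphic, is $O(1)$-Lipschitz into $\ell_1$, and takes values in $\mathcal C^+$.

### A.3 PROOFS OF LEMMA 3.1 AND COROLLARY 3.3

The lemma is trivial if $\delta_N\ge1$. Otherwise, partition $\Omega$ into $J\asymp\{N/(n+\log N)\}^{1/(1+2\beta)}$ equal cubes. On each cube, fit a polynomial $\widetilde p$ of degree $\bar s$ to the vectors $Z_t$ by coordinatewise least squares.

Use an orthonormal polynomial basis on the unit cube, rescaled to each cell. Since $N/J$ is at least a positive power of $N$, Bernstein's inequality shows that two properties hold in every cell with probability $1-O(1/N)$. The cell contains $O(N/J)$ points, and its Gram matrix multiplied by $J/N$ has least eigenvalue at least $1/(2M)$.

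On this event, the fit reproduces polynomials and has weights $O(J/N)$. Its conditional bias is therefore $O(J^{-\beta})$.

On real vectors, the norm of $\mathbb B$ is a maximum of $2^{n+1}n$ linear functionals of norm one. Apply Hoeffding's inequality to each functional, cell and polynomial coefficient. With probability $1-O(1/N)$, the stochastic error is uniformly $O(\sqrt{J(n+\log N)/N})$. Hence $\sup_x\|\widetilde p(x)-p(x)\|\lesssim\delta_N$.

Let $\widehat u(x)$ be a measurable minimizer of $\|\mathsf P(c)-\widetilde p(x)\|$ over $c\in\mathcal C$. Then $\|\mathsf P(\widehat u(x))-p(x)\|\lesssim\delta_N$, and the Lipschitz property of $\mathsf U$ proves the lemma.

For the corollary, condition on the pilot and apply Lemma 3.2. Failure of the pilot adds $O(1/N)$ to the mean squared error. ∎

## B PROOF OF THE UPPER BOUND IN THEOREM 3.4

### B.1 LEMMAS

**Lemma B.1** (Multilinear Variance). Fix $m$. For $i\le m$, let $\widehat g_i(x)$ be a deterministic function plus the average of $Q_i(x,X_t)Z_t/f(X_t)$ over a fold of size $N'\asymp N$. Assume that the folds are disjoint and that

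$$|Q_i(x,x')|\lesssim J_i\,\mathbb 1\{\|x-x'\|_\infty\le2J_i^{-1/d}\},\qquad\sup_x\|\mathbb E\widehat g_i(x)\|\le b_i.$$

Let $F_x$ be deterministic $m$-linear forms on $\mathbb B$ of norm at most one, and put $\xi(x)=F_x[\widehat g_1(x),\dots,\widehat g_m(x)]$. Then

$$\mathbb E|\xi(x)|^2\lesssim\prod_i\Big(b_i^2+\frac{J_i}N\Big),\tag{B.1}$$

$$\operatorname{Var}\int\xi\,dx\lesssim\sum_{\emptyset\ne I\subseteq[m]}\frac1{\max_{i\in I}J_i}\prod_{i\in I}\frac{J_i}N\prod_{i\notin I}b_i^2.\tag{B.2}$$

*Proof.* Write each $\widehat g_i$ as its mean plus centered noise, and expand. Consider the term of $\int\xi$ with noise in exactly the positions $I\ne\emptyset$. It is an average of $N'^{|I|}$ pairwise orthogonal variables, one for each choice of an observation $(X_i,Z_i)$ from every fold $i\in I$.

Each of these variables is obtained by centering, in every observation, a variable bounded by a constant times

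$$\prod_{i\notin I}b_i\int\prod_{i\in I}|Q_i(x,X_i)|\,dx .$$

Centering is an orthogonal projection, so it does not increase the second moment. Moreover,

$$\mathbb E|Q_i(x,X)Q_i(x',X)|\lesssim J_i\,\mathbb 1\{\|x-x'\|_\infty\le4J_i^{-1/d}\}.$$

The squared integral therefore has mean $O(\prod_{i\in I}J_i/\max_{i\in I}J_i)$. This proves (B.2). The same expansion at a fixed $x$, using $\mathbb E|Q_i(x,X)|^2\lesssim J_i$, proves (B.1). ∎

Let $J_l=2^{ld}$. For $\mathbf l\in\mathbb Z^j$, define

$$P(\mathbf l)=\prod_{i=1}^jJ_{l_i},\qquad\varsigma(\mathbf l)^2=\frac{P(\mathbf l)}{N^j\max_iJ_{l_i}}.$$

**Lemma B.2** (Summation over Resolutions). For fixed $j\ge2$,

$$\sum_{\mathbf l\in\mathbb Z^j}\min\{P(\mathbf l)^{-\beta},\varsigma(\mathbf l)\}\lesssim w_j.$$

*Proof.* Put $J^\circ=N^{j/(j-1+2\beta j)}$, so that $(J^\circ)^{-2\beta j}=N^{-j}(J^\circ)^{j-1}=w_j^2$. With $t_i=\log(J_{l_i}/J^\circ)$, the summand equals $w_je^{-\Psi(t)}$, where

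$$\Psi(t)=\max\Big\{\beta\sum_it_i,\ \tfrac12\Big(\max_it_i-\sum_it_i\Big)\Big\}.$$

If $\Psi(t)\le0$, then $\max_it_i\le\sum_it_i\le0$. Since $j\ge2$, this forces $t=0$. The function $\Psi$ is continuous and positively homogeneous, so $\Psi(t)\gtrsim\|t\|_1$. Finally, $t$ ranges over a translate of $(d\log2)\mathbb Z^j$, so the sum of $e^{-\Psi(t)}$ is bounded. ∎

### B.2 CONSTRUCTION OF THE ESTIMATOR

Let $k$ be the largest integer with $v_k\le w_k$. By Remark 3.5, $1\le k\le\max\{1,d/(2s)\}$. Since $w_{k+1}<v_{k+1}$,

$$v_k+\sup_{j>k}w_j\le2\psi(N,n).\tag{B.3}$$

Put $\gamma'=\gamma\beta/(2+4\beta)$ and $L=\lceil1/\gamma'\rceil$. Split the data into $L+2$ folds of equal size $N'$: a pilot fold, a main fold, and auxiliary folds $1,\dots,L$.

Let $\widehat p=\mathsf P(\widehat u)$ be computed from the pilot fold. We condition on that fold and assume $\sup_x\|\widehat p-p\|\lesssim N^{-\gamma'}$. By Section A.3, this fails with probability $O(1/N)$.

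**Resolution levels.** Let $\Pi_l$ be the orthogonal projection in $L_2(dx)$ onto piecewise polynomials of degree $\bar s$ on the $J_l$ dyadic cubes. Its kernel is $O(J_l)$ and vanishes unless both arguments lie in the same cube. Consequently $\sup_x\|p-\Pi_lp\|\lesssim J_l^{-\beta}$.

Choose $l_*$ with $J_*:=J_{l_*}\asymp N^{1/(1+2\beta)}$, and set

$$q=\Pi_{l_*}p,\qquad e=q-\widehat p,\qquad\Delta_l=(\Pi_l-\Pi_{l-1})p\quad(l>l_*).$$

Then $p-q=\sum_{l>l_*}\Delta_l$ and $\|\Delta_l\|\lesssim J_l^{-\beta}$. Both $e$ and $p-q$ are uniformly $O(N^{-\gamma'})$.

The average of $\Pi_l(x,X_t)Z_t/f(X_t)$ over a fold is unbiased for $\Pi_lp(x)$. Auxiliary fold $i$ thus gives unbiased estimates $\widehat e^{\,i}$ and $\widehat\Delta^i_l$.

**Expansion.** Apply (A.2) at each context, with $c=\mathsf U(q(x))$:

$$V(T)=\mathbb E\,\phi_k\big(S,Y;\mathsf U(q(X))\big)+\int\mathcal B_x\big(\mathsf U(p(x)),\mathsf U(q(x))\big)f(x)\,dx.$$

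For $\|e\|,\|\Delta\|<\varrho$, consider the Taylor series

$$\phi_k\big(S,Y;\mathsf U(\widehat p(x)+e)\big)=\sum_{a\ge0}F^a_{x,S,Y}[e,\dots,e],$$

$$\mathcal B_x\big(\mathsf U(\widehat p(x)+e+\Delta),\mathsf U(\widehat p(x)+e)\big)=\sum_{a\ge0}\sum_{j>k}W^{a,j}_x[e,\dots,e,\Delta,\dots,\Delta].$$

Here $e$ appears $a$ times and $\Delta$ appears $j$ times. Terms with $j\le k$ vanish by (A.3). The multilinear forms are known given the pilot. By (A.1), (A.3) and Cauchy's formula on polydiscs, those of total degree at most $L$ satisfy

$$\|F^a_{x,S,Y}\|\lesssim1+|K(S)|,\qquad\|W_x^{a,j}\|\lesssim1.$$

Cauchy's estimate also bounds the remainders after total degree $L$ by $O\big((1+|K(S)|)N^{-\gamma'L}\big)$. Truncating both series therefore changes $V(T)$ by $O(n^{(k-1)/2}/N)=O(v_k)$.

**The estimator.** Define

$$\widehat A_a=\frac1{N'}\sum_{t\in\text{main}}F^a_{X_t,S_t,Y_t}\big[\widehat e^{\,1}(X_t),\dots,\widehat e^{\,a}(X_t)\big],$$

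$$\widehat D_{a,j,\mathbf l}=\int W_x^{a,j}\big[\widehat e^{\,1}(x),\dots,\widehat e^{\,a}(x),\widehat\Delta^{a+1}_{l_1}(x),\dots,\widehat\Delta^{a+j}_{l_j}(x)\big]f(x)\,dx.$$

Let $\mathcal L_j$ consist of those $\mathbf l$ with all $l_i>l_*$ and $\varsigma(\mathbf l)\le P(\mathbf l)^{-\beta}$. This set is finite because $\varsigma(\mathbf l)^2\ge N^{-j}$. Our estimator is

$$\widehat V=\sum_{a\le L}\widehat A_a+\sum_{j>k,\ a+j\le L}\ \sum_{\mathbf l\in\mathcal L_j}\widehat D_{a,j,\mathbf l},$$

clipped to $[0,1]$.

### B.3 PROOF OF ESTIMATION RATE

By independence of the folds, each $\widehat A_a$ and $\widehat D_{a,j,\mathbf l}$ is unbiased for the corresponding term of the truncated expansion. In Lemma B.1, a factor $\widehat e$ has resolution $J_*\lesssim N$ and $b\lesssim1$. A factor $\widehat\Delta_l$ has resolution $J_l$ and $b^2\lesssim J_l^{-2\beta}\lesssim J_l/N$.

First consider $\widehat A_a$, and condition on the auxiliary folds. By (B.1) and (A.1), the expected conditional variance is $O(n^{k-1}/N)$. The conditional mean is an integral of forms of norm $O(n^{(k-1)/2})$, so (B.2) bounds its variance by $O(n^{k-1}/N)$. Thus $\operatorname{Var}\widehat A_a\lesssim v_k^2$.

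Next consider $\widehat D_{a,j,\mathbf l}$, and single out a factor $\widehat\Delta_l$ of finest resolution. If this factor belongs to $I$, its contribution to (B.2), multiplied by $1/\max_{i\in I}J_i$, is $1/N$. If it does not, that product is $O(J_*^{-2\beta-1})=O(1/N)$. Every other factor $\widehat\Delta_{l_i}$ contributes $O(J_{l_i}/N)$, and every factor $\widehat e$ contributes $O(1)$. Hence

$$\operatorname{Var}\widehat D_{a,j,\mathbf l}\lesssim\varsigma(\mathbf l)^2.$$

Each omitted term, with $\mathbf l\notin\mathcal L_j$, has magnitude $O(P(\mathbf l)^{-\beta})$. Minkowski's inequality, Lemma B.2 and (B.3) now give

$$\big(\mathbb E[\widehat V-V(T)]^2\big)^{1/2}\lesssim v_k+\sum_{k<j\le L}\sum_{\mathbf l}\min\{P(\mathbf l)^{-\beta},\varsigma(\mathbf l)\}\lesssim\psi(N,n).$$

Failure of the pilot adds $O(N^{-1/2})$, which is $O(\psi)$. ∎

## C PROOF OF THEOREM 4.2 AND THE LOWER BOUND

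By giving at most three items preference zero, we may assume that $4$ divides $n$. Choose $k\le\max\{1,d/(2s)\}$ with $\psi=\min\{v_k,w_k\}$. We first treat $k\ge2$. All $o(1)$ terms refer to $N\to\infty$, uniformly in $n$ and $\pi$.

### C.1 TWO PRIORS

For $\tau\in\{\pm1\}^n$ with $\sum_i\tau_i=0$, put $\tau_0=0$ and

$$\omega(S)=\frac{\sum_{i\in S}\tau_i}{n+|S|}.$$

If $\tau$ is uniform among such vectors, Hoeffding's (1963) inequality for sampling without replacement gives $\mathbb E_\tau\,\omega(S)^{2a}\lesssim n^{-a}$ for every $S$ and $a\le k$. Averaging $\sum_{a\le k}n^a\omega(S)^{2a}$ over the logging policy, we can fix one $\tau$ for which

$$\mathbb E\,\omega(S)^{2a}\lesssim n^{-a},\qquad0\le a\le k.\tag{C.1}$$

Divide $\Omega$ into $J\asymp N^{k/(k-1+2\beta k)}$ equal cubes. Define $\delta$ by $\delta^k=c_0\psi$, where $c_0$ is a small constant. Then

$$J^{-\beta k}\asymp w_k,\qquad N^kJ^{1-k}\asymp w_k^{-2},\qquad\lambda:=N\delta^2/J\lesssim NJ^{-1-2\beta}=o(1).\tag{C.2}$$

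Fix a nonzero smooth function $\varphi$ with values in $[0,1]$, supported inside the unit cube. On the cube $Q$ with lower corner $x_Q$, set

$$\zeta(x)=\delta\,\eta_Q\,\varphi\big(J^{1/d}(x-x_Q)\big),\qquad u_i(x)=\frac{1+\tau_i\zeta(x)}n,$$

where $\eta_Q\in[-1,1]$. We have $\|u(x)\|_1=1$ and $\delta J^\beta\lesssim c_0^{1/k}$. Assumption 3 therefore holds when $c_0$ is small.

Under the two priors, the $\eta_Q$ are independent with common law

$$\mu_\pm=\tfrac12\,(\text{point mass at }0)+\tfrac14\{1\pm P_k(\eta)\}\,d\eta\quad\text{on }[-1,1],$$

where $P_k$ is the Legendre polynomial. Both laws have mean zero. The difference $\nu=\mu_+-\mu_-$ annihilates polynomials of degree less than $k$, and $\int\eta^kd\nu>0$.

### C.2 SEPARATION OF THE DECISIONS

Split $\{i:\tau_i=1\}$ into equal halves $H$ and $G$. Assign utility $1$ to $H$, utility $r\in(0,1)$ to $G$, and utility $0$ to the other items. Then

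$$D:=V(H\cup G)-V(H)=\int g_r(\zeta(x))\,dx,\qquad g_r(\zeta)=\frac{(1+r)(1+\zeta)}{6+2\zeta}-\frac{1+\zeta}{5+\zeta}.$$

Under either prior, $\mathbb E_\pm D=(5r-1)/30+O(\delta^2)$. By continuity, we can choose $r=1/5+O(\delta^2)$ with $\mathbb E_+D+\mathbb E_-D=0$.

The $k$th Taylor coefficient of $g_{1/5}$ at zero is $\frac25(-1)^k(2\cdot5^{-k}-3^{-k})$, which is nonzero. Moment matching then gives $|\mathbb E_+D-\mathbb E_-D|\asymp\delta^k$. Also,

$$\operatorname{Var}_\pm D\lesssim\delta^2/J=\lambda/N=o(\delta^{2k}),$$

because $\psi\ge N^{-1/2}$. Hence there is $c_2>0$ such that, with probability $1-o(1)$, we have $D\ge c_2\psi$ under one prior and $D\le-c_2\psi$ under the other.

We next show that a near-optimal assortment reveals the sign of $D$. Adding items of utility $1$, or removing items of utility $0$, never lowers the value. It therefore suffices to consider $H\cup A$ with $A\subseteq G$. Put $y=1/(5+|A|/|G|)\in[1/6,1/5]$. Direct calculation gives

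$$V(H\cup A)=\Phi(y):=r+\int\frac{y\,\{1-5r+(1-r)\zeta\}}{1+\zeta-4\zeta y}\,dx,$$

$$\Phi''(y)=\int\frac{8\zeta(1+\zeta)\{1-5r+(1-r)\zeta\}}{(1+\zeta-4\zeta y)^3}\,dx\ \ge\ \int\zeta^2dx-O(\delta^3).$$

With probability $1-o(1)$, we have $\int\zeta^2\gtrsim\delta^2$, so $\Phi$ is convex. Since $D=\Phi(1/6)-\Phi(1/5)$, every $y$ in the half-interval containing the worse endpoint loses at least $|D|/2$. Thus an assortment with regret below $c_2\psi/2$ identifies the sign of $D$.

### C.3 INDISTINGUISHABILITY

Give the analyst a Poisson number of observations with mean $2N$. This supplies at least $N$ observations with probability $1-o(1)$, and it makes the cubes independent.

Take $\zeta\equiv0$ as the reference law. Under it, $\mathbb E_0[\tau_Y\mid S]=\omega(S)$, and the likelihood ratio of one observation is

$$\frac{1+\zeta\tau_Y}{1+\zeta\omega}=1+\frac{\zeta\,(\tau_Y-\omega)}{1+\zeta\omega}.$$

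Fix a cube $Q$, and let $L_\eta$ be the likelihood ratio of its data when $\eta_Q=\eta$. Let $\zeta,\zeta'$ correspond to $\eta,\eta'$. The Poisson generating function gives

$$\mathbb E_0L_\eta L_{\eta'}=\exp\Big\{\frac{2N}J\Gamma(\eta,\eta')\Big\},\qquad\Gamma(\eta,\eta')=\mathbb E_0\left[\frac{\zeta\zeta'\operatorname{Var}_0(\tau_Y\mid S)}{(1+\zeta\omega)(1+\zeta'\omega)}\,\middle|\,X\in Q\right].$$

Let $m_a=\mathbb E[|\omega|^a\mid X\in Q]$. Expanding the denominators,

$$\Gamma(\eta,\eta')=\sum_{a,b\ge0}\Gamma_{ab}\,\eta^{a+1}\eta'^{\,b+1},\qquad|\Gamma_{ab}|\le\delta^{a+b+2}m_{a+b}.$$

The atom at zero ensures $\int L_\eta\,d\mu_-\ge1/2$. The chi-squared divergence between the two mixtures on $Q$ therefore satisfies

$$\chi_Q^2\le2\iint\exp\Big\{\frac{2N}J\Gamma(\eta,\eta')\Big\}\,d\nu(\eta)\,d\nu(\eta').$$

Expand the exponential. Its constant term integrates to zero. A monomial in $\Gamma^j$, indexed by $(a_i,b_i)_{i\le j}$, survives only if both $j+\sum a_i$ and $j+\sum b_i$ are at least $k$. In that case

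$$E:=\sum_i(a_i+b_i)\ge E_j:=2(k-j)_+.$$

Lyapunov's inequality and $|\omega|\le1$ give $\prod_im_{a_i+b_i}\le m_E\le m_{E_j}$. For $\delta\le1/2$, we have $\delta^E\le(2\delta)^{E_j}2^{-E}$, and $2^{-E}$ sums to $4^j$ over all indices. Consequently,

$$\chi_Q^2\lesssim\sum_{j\ge1}\frac{(8\lambda)^j}{j!}\,\delta^{E_j}m_{E_j}.$$

Sum over cubes, and apply (C.1) and (C.2):

$$\sum_Q\chi_Q^2\lesssim J\sum_{j=1}^k\lambda^j\Big(\frac{\delta^2}n\Big)^{k-j}\lesssim N\delta^{2k}\max\Big\{\frac1n,\frac NJ\Big\}^{k-1}\asymp\frac{\delta^{2k}}{\min\{v_k,w_k\}^2}=c_0^2.$$

The divergence between the full mixtures is at most $\exp(\sum_Q\chi_Q^2)-1$. For small $c_0$, their total variation distance is therefore at most $1/10$.

### C.4 CONCLUSION OF THE PROOF

Any test between the priors has error probabilities summing to at least $9/10-o(1)$. Together with Section C.2, this proves both parts of Theorem 4.2 when $k\ge2$.

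When $k=1$, take $r=1/5$ and $\zeta\equiv\pm\delta$, with $\delta=c_0N^{-1/2}$. Each observation has chi-squared divergence at most $4\delta^2$ from the reference law. The two samples are thus within $1/10$ in total variation for small $c_0$. Here

$$\Phi'(y)=\frac45\cdot\frac{\zeta(1+\zeta)}{(1+\zeta-4\zeta y)^2}$$

has the sign of $\zeta$ and magnitude of order $\delta$. Hence $|D|\asymp\delta$, the sign of $D$ differs between the two instances, and the worse half-interval incurs regret of order $\delta$. Both parts follow.

Finally, estimators of $V(H)$ and $V(H\cup G)$ with root mean squared error a sufficiently small multiple of $\psi$ would contradict part 1, by Markov's inequality. This proves the lower bound in Theorem 3.4 for $N\ge N_0$. Smaller $N$ follow because the minimax risk is nonincreasing in $N$. ∎

## D PROOFS FOR INFERENTIAL PROCEDURE

### D.1 PROOF OF THEOREM 4.1

By Theorem 3.4 and Markov's inequality, each batch estimate is within $h$ of $V(T)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-B/8}\le\alpha/|\mathcal F|$. A union bound gives simultaneous coverage.

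On that event, an optimal $T^*$ satisfies $\widetilde V(T^*)\ge V(T^*)-h\ge\max\widetilde V-2h$. Any $T\in\widehat{\mathcal O}$ satisfies $V(T)\ge\widetilde V(T^*)-3h\ge V(T^*)-4h$. ∎

### D.2 PROOF OF COROLLARY 4.3

Put $D_0=2+d/s$ and $\kappa=D_0\ell/\Lambda$. Since $\Lambda(\Lambda-2\ell)=D_0\ell\log n$, we have

$$e^\Lambda=n^\kappa\varepsilon^{-2}=\varepsilon^{-D_0/\kappa},\qquad\kappa\le D_0/2.$$

**Upper bound.** Take $k=\max\{1,\lceil\kappa\rceil-1\}$. Compute one pilot from half the data. On the other half, take the median of $O(n)$ batch averages of (3.1) for each assortment. By Lemmas 3.1 and 3.2 and the argument of Section D.1, all $2^n$ values are estimated to within

$$O\big(\sqrt{n^k/N}+\delta_N^{k+1}\big)$$

with probability at least $2/3$. Since $k-1\le\kappa\le k+1$, this error is at most $\varepsilon/2$ once $N/(n+\log N)$ exceeds a large constant times $e^\Lambda$. A sample of size $O((n+\Lambda)e^\Lambda)$ suffices, and the empirical maximizer is then $\varepsilon$-optimal.

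**Lower bound.** Inverting $\psi$ in part 2 of Theorem 4.2 gives, for each $k\le\max\{1,D_0/2\}$,

$$N^*(n,\varepsilon)\gtrsim\min\big\{n^{k-1}\varepsilon^{-2},\ \varepsilon^{-2/k-(k-1)d/(sk^2)}\big\}.$$

If $\kappa<4$, take $k=1$ to obtain $\varepsilon^{-2}\ge n^{-4}e^\Lambda$.

Otherwise take $k=\lfloor\kappa\rfloor-2\ge2$. The first term is at least $n^{-4}e^\Lambda$. Since $(k-1)/k^2\ge1/(k+2)$, the second is at least $\varepsilon^{-D_0/(k+2)}\ge e^\Lambda$.

For $\varepsilon=1/n$, we have $\Lambda=(1+\sqrt{3+d/s})\log n$, which gives the final claim. ∎
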